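\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\def\R{\mathbb{R}}
\def\D{\mathcal{D}}
\def\M{\mathcal{M}}
\def\U{\mathcal{U}}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\def\pto{\stackrel{\Pi}{\longrightarrow}}

\begin{document}

\title{\Large A short proof of posterior consistency for the transformation\\ in semiparametric Bayesian regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An unknown transformation of a regression response can be sampled by composing a random quantile function with a random distribution function. Kowal and Wu showed that the resulting posterior is consistent. This paper gives a short, self-contained proof of their theorem. Near any point, two strict inequalities among four numbers confine the sampled and the true transformation to the same short interval. This observation yields (1) pointwise and uniform consistency and (2) weak and strong consistency in one argument, with no limit theory for quantile functions or their compositions. The latent distribution need not have a density or a strictly increasing distribution function. Two terms in the original statement, ``bounded'' and ``continuous'', require interpretation. We make them precise and show by example that the broader readings are false.
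\end{abstract}

\section{Introduction}

A regression model that fits a response poorly may fit a monotone function of that response well \citep{box1964}. When this function is learned from the data, a basic question is whether its posterior distribution concentrates at the truth.

Given observations $\D_n=\{(x_i,y_i)\}_{i=1}^n$ in $\X\times\Y\subseteq\R^p\times\R$, consider the model
\begin{align}
g(y_i)&=z_i, \label{trans}\\
z_i\mid x_i&\sim P_{Z\mid\theta,x_i}, \label{mod}
\end{align}
where $g$ belongs to the set $\M(\Y)$ of increasing maps from $\Y$ to $\R$, and $P_{Z\mid\theta,x}$ is a probability kernel indexed by $\theta\in\Theta\subseteq\R^d$ and $x\in\X$. The leading case is $z_i=f_\theta(x_i)+\sigma\epsilon_i$, with Gaussian errors for mean regression or asymmetric Laplace errors for quantile regression. \citet{kw2023} sample $g$ by inserting posterior draws of the marginal distributions into the identity $g=F_Z^{-1}\circ F_Y$. Their main asymptotic result, Theorem~2 of that paper, states that these draws are consistent.

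There is a substantial related literature. Frequentist estimators of $g$ include those of \citet{horowitz1996} and \citet{ye1997}, who also treat the error distribution as unknown. Closer to the present setting, \citet{cheng1997} fix the error distribution, plug in an estimate of $\theta$, and recover each value of $g$ from a monotone estimating equation. Among Bayesian results, \citet{mulgrave2020} study consistency for transformations in nonparanormal models. \citet{kw2021} treat integer-valued responses: they first show that the sampled $F_Z$ converges and then deduce pointwise consistency for $g$.

For continuous responses, the standard way to complete that plan follows the formula $F_Z^{-1}\circ F_Y$ one operation at a time. One proves weak convergence of $F_Z$ and deduces pointwise convergence of its inverse \citep[Lemma~21.2]{vdv1998}. One then makes this convergence locally uniform in order to compose with $F_Y$, and makes the convergence of the composition locally uniform by a second argument of P\'olya type. Finally, a continuous mapping argument transfers these statements to the posterior.

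The proof given here needs only the first of these steps, and only at finitely many points. Its ingredients are classical. Locating a quantile by two strict inequalities is the textbook argument for sample quantiles and monotone estimating equations (\citealp[Section~2.3]{serfling1980}; \citealp[Lemma~5.10]{vdv1998}). The dependence on $\theta$ is controlled by a shrinking envelope, as in \citet{wald1949}. The simplification comes from placing the two inequalities at the opposite ends of an interval of $y$ values, so that they handle inversion, composition, and uniformity together. We also show that their strictness follows from identifiability, which is already a hypothesis of the theorem.

We first recall the sampler and describe the argument (Section~\ref{sec-methods}), then state the theorem and examine its scope (Section~\ref{sec-theory}), and close with limitations (Section~\ref{sec-disc}). The supplementary material at the end of the paper contains the proofs. The entire proof of the theorem is Section~\ref{sec-proof}.

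\section{Methods}\label{sec-methods}

\subsection{The posterior for the transformation}

Let $\hat p_n=\hat p(\cdot\mid\D_n)$ be a preliminary distribution on $\Theta$. Let $\tilde P_X$ and $\tilde P_Y$ be draws from posteriors for the two marginal laws, and write $\Pi_n$ for their joint distribution given $\D_n$. Throughout, $F$ denotes the cumulative distribution function (CDF) of the corresponding law $P$, and $Ph=\int h\,dP$. With $c_n=n/(n+1)$, Step~1 of Algorithm~3 in \citet{kw2023} returns $g^*$, where
\begin{align}
\tilde F_Z(t)&=\int_\X\int_\Theta F_{Z\mid\theta,x}(t)\,\hat p_n(d\theta)\,\tilde P_X(dx), \label{Fz}\\
g^*(y)&=\inf\{t\in\R:\tilde F_Z(t)\ge c_n\tilde F_Y(y)\}. \label{gstar}
\end{align}
The value $g^*(y)=-\infty$ is allowed. The default marginal model is the Bayesian bootstrap (BB) of \citet{rubin1981}, which places $\mathrm{Dirichlet}(1,\ldots,1)$ weights on the observations, but the theorem permits any consistent marginal models.

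\subsection{Reduction to four numbers}

Take real numbers $a<b$ and $s<t$, and suppose that
\begin{equation}\label{box}
\tilde F_Z(s)<c_n\tilde F_Y(a)\qquad\text{and}\qquad c_n\tilde F_Y(b)<\tilde F_Z(t).
\end{equation}
Then \eqref{gstar} shows that $g^*$ maps all of $[a,b]\cap\Y$ into $[s,t]$. If the true CDFs satisfy the same strict inequalities (without $c_n$), then the true transformation does likewise. It therefore suffices to show that the four numbers in \eqref{box} converge.

\section{Theory}\label{sec-theory}

Let $P_0$ be the true law of $(X,Y)$, with margins $P_{X,0}$ and $P_{Y,0}$, and put $\tilde\Y=\{y\in\Y:0<F_{Y,0}(y)<1\}$. A pair $(g,\theta)$ \emph{generates} $P_0$ if $g(Y)\mid X=x$ has law $P_{Z\mid\theta,x}$ under $P_0$. We say that $P_0$ is \emph{identified} by $(g_0,\theta_0)$ if this pair generates it and every generating pair satisfies $\theta=\theta_0$ and $g=g_0$ on $\tilde\Y$. Members of $\M(\Y)$ may be taken to be strictly increasing or nondecreasing; the proof is the same.

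A posterior is \emph{consistent} at a point if the mass outside each neighborhood of that point tends to zero in probability, and \emph{strongly consistent} if it does so almost surely. For the margins we use the weak topology, so consistency of the CDFs in the supremum norm is more than enough. Finally, a set is \emph{bounded in $\tilde\Y$} if it lies in a compact subset of $\tilde\Y$. When $\Y$ is an interval, this means that the set has a lower and an upper bound in $\tilde\Y$. When $\tilde\Y=\R$, it is ordinary boundedness.

\begin{theorem}[{\citealp[Theorem~2]{kw2023}}]\label{thm}
Let $\Theta\subseteq\R^d$ be open and let $P_0$ be identified by $(g_0,\theta_0)\in\M(\Y)\times\Theta$. Assume that
\begin{enumerate}
\item[(1.1)] $F_{Z\mid\theta,x}(t)$ is continuous in $t$, and there is an open neighborhood $\U$ of $\theta_0$ such that, for each $t$, it is continuous in $(\theta,x)\in\U\times\X$;
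\item[(1.2)] $\hat p_n$ is (strongly) consistent at $\theta_0$; and
\item[(1.3)] the posteriors for the margins are (strongly) consistent at $P_{X,0}$ and $P_{Y,0}$.
\end{enumerate}
Then the posterior law of $g^*|_{\tilde\Y}$ is (strongly) consistent at $g_0|_{\tilde\Y}$ for (i) pointwise convergence and (ii) the supremum norm on any set that is bounded in $\tilde\Y$.
\end{theorem}

The proof uses the data only through (1.2) and (1.3). In particular, it does not require independence of the observations or of the two marginal draws. Taking $\hat p_n$ to be a point mass at a consistent estimator gives Corollary~1 of \citet{kw2023}.

Theorem~\ref{thm} makes two points of the original wording explicit. The rest of this section justifies these choices and is not needed for the proof.

First, the original continuity assumption does not say whether continuity in $\theta$ and $x$ is joint or separate. For the default sampler the distinction is immaterial, since the same proof needs no continuity in $x$.

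\begin{corollary}\label{cor-bb}
Suppose that the observations are independent draws from $P_0$ and that both margins use the BB. Then (1.3) holds in the strong sense. Moreover, Theorem~\ref{thm} remains true if (1.1) is weakened to separate continuity in $t$ and in $\theta\in\U$.
\end{corollary}

For arbitrary consistent marginal models, however, separate continuity is insufficient.

\begin{example}\label{ex-sep}
Let $\X=\R^2$, $\Y=\Theta=\R$, and $P_{Z\mid\theta,x}=N(f_\theta(x),1)$, where
\[
f_\theta(u,v)=\theta u+\frac{2\theta(v-u)}{\theta^2+(v-u)^2},\qquad 0/0:=0.
\]
This function is continuous in $\theta$ for each $x=(u,v)$ and in $x$ for each $\theta$. Take $\theta_0=0$, $g_0(y)=y$, and $X=(V,V)$ with $V$ uniform on $[0,1]$. Any generating pair satisfies $\Phi\{g(y)-\theta V\}=\Phi(y)$ almost surely for each $y$, so $P_0$ is identified. Let $\hat p_n=\delta_{1/n}$ and $\tilde F_Y=\Phi$, and let $\tilde P_X$ be the law of $(V,V+1/n)$. Then (1.2) and (1.3) hold, even with $\|\tilde F_X-F_{X,0}\|_\infty\le 1/n$. But $f_{1/n}(V,V+1/n)\ge1$, so $\tilde F_Z(t)\le\Phi(t-1)$. Hence $g^*(y)\ge1+\Phi^{-1}\{c_n\Phi(y)\}\to g_0(y)+1$.
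\end{example}

Second, the original conclusion (ii) refers to bounded subsets of $\tilde\Y$. This cannot mean every subset that is bounded in $\R$, because $g_0$ may diverge at a finite endpoint of $\tilde\Y$. \citet{mulgrave2020} note the same obstruction in their setting. For the Gaussian and quantile regression models, the sets covered by Theorem~\ref{thm} are exactly those on which the default sampler is uniformly consistent.

\begin{corollary}\label{cor-sharp}
In addition to the conditions of Theorem~\ref{thm}, suppose that $\Y$ is an interval, each $P_{Z\mid\theta_0,x}$ has support $\R$, and $\tilde P_Y$ is a BB draw. Then the posterior is consistent for the supremum norm on $B\subseteq\tilde\Y$ if and only if $B$ is bounded in $\tilde\Y$. For any other $B$, every draw satisfies $\sup_B|g^*-g_0|=\infty$.
\end{corollary}

\begin{example}\label{ex-bdd}
Let $\Y=(0,1)$, $g_0=\Phi^{-1}$, $X\sim N(0,1)$, $P_{Z\mid\theta,x}=N(\theta x,1)$, and $\theta_0=0$. Identification follows as in Example~\ref{ex-sep}. With independent observations, $\hat p_n=\delta_0$, and BB margins, all conditions of Theorem~\ref{thm} hold. The set $B=\tilde\Y=(0,1)$ is bounded in $\R$, yet $\sup_B|g^*-g_0|=\infty$.
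\end{example}

\section{Discussion}\label{sec-disc}

Consistency of the sampled transformation reduces to the persistence of finitely many strict inequalities. The proof invokes no result of \citet{kw2023}, and its main analytic tools are dominated convergence and compactness. It never has to establish continuity of $g_0$, convergence of a quantile function, or uniform convergence of a CDF.

We note three limitations. First, the original proof appears in a supplement that we were unable to consult. Our comparison is therefore with the standard argument described in the introduction and not with that text line by line. Second, we do not claim uniform consistency on the whole of a compact $\Y$, which is Corollary~3 of \citet{kw2023}. With their convention that $g_0=\pm\infty$ at the endpoints, Example~\ref{ex-bdd} shows that it fails for $\Y=[0,1]$. Third, the theorem concerns the transformation. Their subsequent results for $\theta$ and for $(g,\theta)$ involve further assumptions on the likelihood and are not reproved here.

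\appendix
\section*{Supplementary material}

\section{Proof of Theorem~\ref{thm}}\label{sec-proof}

Call a sequence of events $E_n$ \emph{typical} if $\Pi_n(E_n)\to1$. This limit is taken almost surely for the strong version of the theorem and in probability for the weak version. In both cases, finite intersections of typical events are typical. Write $\xi_n\pto c$ if $\{|\xi_n-c|<\eta\}$ is typical for each $\eta>0$. Under $P_0$, the variable $Z=g_0(Y)$ has CDF $F_{Z,0}(t)=\int F_{Z\mid\theta_0,x}(t)\,P_{X,0}(dx)$.

\begin{lemma}\label{lem-root}
The CDF $F_{Y,0}$ is continuous. For $y\in\tilde\Y$, the equation $F_{Z,0}(t)=F_{Y,0}(y)$ has the unique solution $t=g_0(y)$.
\end{lemma}

\begin{proof}
By (1.1), $Z=g_0(Y)$ has no atoms, so neither does $Y$. The inclusions
\[
\{Z<g_0(y)\}\subseteq\{Y\le y\}\subseteq\{Z\le g_0(y)\}
\]
then show that $g_0(y)$ is a solution. If $t$ were another, the closed interval $J$ between $t$ and $g_0(y)$ would satisfy $P_0(Z\in J)=0$. Define $h(z)=(z+t)/2$ on $J$ and $h(z)=z$ elsewhere. Then $h$ is strictly increasing and $h(Z)=Z$ almost surely, so $(h\circ g_0,\theta_0)$ also generates $P_0$. Since $h\{g_0(y)\}\ne g_0(y)$, this contradicts identification.
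\end{proof}

\begin{lemma}\label{lem-conv}
For each $t\in\R$, $\ c_n\tilde F_Y(t)\pto F_{Y,0}(t)$ and $\tilde F_Z(t)\pto F_{Z,0}(t)$.
\end{lemma}

\begin{proof}
The first limit follows from (1.3), because $F_{Y,0}$ is continuous and $c_n\to1$. For the second, write $k_\theta(x)=F_{Z\mid\theta,x}(t)\in[0,1]$ and, for small $\delta>0$,
\[
w_\delta(x)=\max_{\|\theta-\theta_0\|\le\delta}|k_\theta(x)-k_{\theta_0}(x)|.
\]
By (1.1) and compactness of the ball, $w_\delta$ is continuous, and $w_\delta\to0$ pointwise as $\delta\to0$. Integrating the bound $|k_\theta-k_{\theta_0}|\le w_\delta+I(\|\theta-\theta_0\|>\delta)$ as in \eqref{Fz} gives
\[
|\tilde F_Z(t)-\tilde P_Xk_{\theta_0}|\ \le\ \tilde P_Xw_\delta+\hat p_n(\|\theta-\theta_0\|>\delta)\ \pto\ P_{X,0}w_\delta,
\]
where the limit uses (1.2) and (1.3). By dominated convergence, $P_{X,0}w_\delta$ is arbitrarily small for small $\delta$. Finally, $\tilde P_Xk_{\theta_0}\pto P_{X,0}k_{\theta_0}=F_{Z,0}(t)$ by (1.3).
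\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Fix a compact set $K\subseteq\tilde\Y$ and $\eta>0$. Given $y\in K$, choose $s<g_0(y)<t$ with $t-s<\eta$. Lemma~\ref{lem-root} gives $F_{Z,0}(s)<F_{Y,0}(y)<F_{Z,0}(t)$. Since $F_{Y,0}$ is continuous, there are real numbers $a<y<b$ with
\[
F_{Z,0}(s)<F_{Y,0}(a)\qquad\text{and}\qquad F_{Y,0}(b)<F_{Z,0}(t).
\]
By Lemma~\ref{lem-conv}, the event \eqref{box} is typical. On this event, every $v\in(a,b)\cap\tilde\Y$ satisfies
\[
F_{Z,0}(s)<F_{Y,0}(v)<F_{Z,0}(t)\qquad\text{and}\qquad \tilde F_Z(s)<c_n\tilde F_Y(v)<\tilde F_Z(t).
\]
The first pair of inequalities places $g_0(v)$ in $[s,t]$ by Lemma~\ref{lem-root}, and the second places $g^*(v)$ in $[s,t]$ by \eqref{gstar}. Hence $|g^*(v)-g_0(v)|<\eta$.

Finitely many of the intervals $(a,b)$ cover $K$. The intersection of the corresponding events is typical, and on it $\sup_K|g^*-g_0|\le\eta$. This proves (ii). Taking $K$ finite proves (i).
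\end{proof}

\section{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor-bb}]
Let $h$ be any bounded Borel function. By the Dirichlet moment formulas, $\tilde P_Xh$ has posterior mean $n^{-1}\sum_{i=1}^nh(x_i)$ and posterior variance at most $\|h\|_\infty^2/(n+1)$. The strong law of large numbers and Chebyshev's inequality give $\tilde P_Xh\pto P_{X,0}h$ in the strong sense. The same holds for $\tilde P_Y$, which proves (1.3).

Continuity in $x$ was used only in Lemma~\ref{lem-conv}, to obtain this limit for $h=k_{\theta_0}$ and $h=w_\delta$. Under the weaker assumption, both functions are still bounded and Borel, because $w_\delta$ is a supremum over a countable dense subset of the ball. Also, $w_\delta\to0$ pointwise as before. The rest of the proof is unchanged.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-sharp}]
Sufficiency is Theorem~\ref{thm}. Since $\Y$ is an interval and $F_{Y,0}$ is continuous, $\tilde\Y$ is the open interval $\{y\in\R:0<F_{Y,0}(y)<1\}$. If $B$ lies in no compact subset of it, then $F_{Y,0}=F_{Z,0}\circ g_0$ tends to $0$ or $1$ along a sequence in $B$. As $0<F_{Z,0}<1$ on $\R$, the function $g_0$ is unbounded on $B$. Under the BB, however, $\tilde F_Y$ takes at most $n+1$ values, and so does $g^*$. Therefore $\sup_B|g^*-g_0|=\infty$.
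\end{proof}

\end{document}
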